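# A short proof that strongly positive polynomials have copositive certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuryatnikova, Vera and Zuluaga showed that a polynomial that is strongly positive on a non-empty basic semialgebraic subset of the non-negative orthant has a copositive certificate of small, known degree, even if the set is unbounded. We prove this theorem in a few lines, with the same hypotheses, multiplier and degree bound. The proof uses only the definition of compactness, and the certificate is explicit up to one scalar. The same method gives their refinement for compact sets. Their extension to subsets of $\mathbb R^n$ is false as stated, as a univariate example shows. We prove that it becomes true if the multiplier is dropped, or if the multiplier is kept and the degree bound is corrected.

**Keywords:** Certificates of Non-negativity; Copositive Polynomials; Strong Positivity; Quadratic Penalty.

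## 1 Introduction

Let $p,h_1,\dots,h_m$ be real polynomials in $n$ variables, write $h=(h_1,\dots,h_m)$, and let $S=\{x\in\mathbb R^n_+:h(x)\ge0\}$ be non-empty. A polynomial is *copositive* if it takes no negative value on the non-negative orthant. With $e$ the all-ones vector, an identity

$$(1+e^\top x)^r\,p(x)=F(x,h(x)),\qquad F\text{ copositive},\tag{1}$$

shows that $p\ge 0$ on $S$. For a set $S=\{x\in\mathbb R^n:h(x)\ge 0\}$, the corresponding identity is

$$(1+e^\top y+e^\top z)^r\,p(y-z)=F(y,z,h(y-z)),\qquad F\text{ copositive}.\tag{2}$$

Throughout, we write

$$k=\deg p,\qquad d_j=\deg h_j,\qquad D=\max_j d_j,\qquad d=\max\{D,\lceil k/2\rceil\}.$$

The main theorem of Kuryatnikova, Vera and Zuluaga [6, Thm. 1] concerns *strongly positive* $p$, that is, $p$ positive on $S$ and also at infinity (Definition 1). It states that (1) then holds with $r=2d-k$ and $\deg F\le 2d$. Two companion results treat compact sets [6, Thm. 2] and identity (2) [6, Thm. 3]. Our Theorems 1–3 are numbered to match.

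### 1.1 Lifted certificates and quadratic penalties

The proof in [6] rests on a certificate for equality constraints, quoted from Kuryatnikova's thesis [5]. To apply it, the authors build an auxiliary set in $n+m$ variables with slacks $u_j^{d}$ and verify strong positivity there. They then determine which monomials in $u$ can occur in the resulting certificate, so that $d$-th roots can be substituted.

The ingredients of our proof have appeared before, and two works are particularly close. Peña, Vera and Zuluaga [8, Cor. 1] use the square $(h(x)-u)^2$, weighted by a power of an affine function, for one inequality on a possibly unbounded set. They obtain $p$ as a limit of certificates, by way of a theorem describing the closure of a cone of polynomials. For compact sets, Heijmans-Kuryatnikova, Vera and Zuluaga [4, Thm. 2] use the certificate $p+\lambda\|u-h\|_2^2$ and bound it below by minimizing over $u$, as we do. They estimate $\lambda$ with the Łojasiewicz inequality. Their result refines a lifting theorem for compact sets in [7], the journal version of [6], which also contains a Pólya-type certificate for unbounded sets. We have not had access to the full text of [7], and our comments on [6] concern the preprint only.

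Lemma 1 below is the classical penalty argument; see Debreu [2] for quadratic forms and Schweighofer [10] for a use in proving a Positivstellensatz. Ahmadi and Hall [1, Thm. 2.1] combine squared slack equations with homogenization on compact sets, much as in our proof of Theorem 2. Expressing positivity at infinity through homogenization is standard [3, 9].

### 1.2 Contribution

**A direct proof on the orthant.** We minimize over the slack variables *before* passing to infinity, so that only $x$ has to be compactified. One application of Lemma 1 then proves [6, Thm. 1] in full. No result on equality constraints, horizon cones or closures of cones is needed, and the auxiliary set, the analysis of monomials and the roots all disappear. A second application of the lemma proves [6, Thm. 2].

**A corrected statement on $\mathbb R^n$.** For strongly positive $p$, [6, Thm. 3] asserts (2) with $r=2d-k$ and $\deg F\le 2d$. We do not prove this in general, because it is false (Example 1). Under the same hypotheses, we prove (2) for every $r\ge0$, with $\deg F\le r+\max\{k,2D\}$. This gives the assertion of [6] whenever $k\ge 2D$. When $D\ge3$ and $1\le k<2D$, our bound cannot be lowered (Proposition 2).

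Section 2 fixes notation, Section 3 contains the results, and Section 4 concludes.

## 2 Preliminaries

For a set $T$, let $\mathcal P_\ell(T)$ and $\mathcal P^+_\ell(T)$ be the sets of polynomials of degree at most $\ell$ that are, respectively, non-negative and positive on $T$. Interiors are taken in the space of polynomials of degree at most $\ell$.

**Lemma 1.** *Let $f,g$ be continuous functions on a compact set $K$. Suppose that $g\ge0$, and that $f>0$ wherever $g=0$. Then $f+\lambda g>0$ on $K$ for all sufficiently large $\lambda>0$.*

*Proof.* The sets $\{f+\lambda g>0\}$, $\lambda>0$, are open in $K$, increase with $\lambda$, and cover $K$. Hence one of them is $K$. $\square$

### 2.1 Strong positivity

For a polynomial $q$, let $\tilde q$ be its homogeneous part of highest degree, and let $\bar q(x_0,x)=x_0^{\deg q}q(x/x_0)$ be its homogenization. Thus $\bar q(0,x)=\tilde q(x)$. Let $C$ be either $\mathbb R^n_+$ or $\mathbb R^n$, with $n\ge1$, and put

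$$S=\{x\in C:h_j(x)\ge0\text{ for all }j\},\qquad \tilde S=\{x\in C:\tilde h_j(x)\ge0\text{ for all }j\}.$$

**Definition 1** ([6, Def. 2]). The polynomial $p$ is *strongly positive* on $S$ if $p>0$ on $S$ and $\tilde p>0$ on $\tilde S\setminus\{0\}$.

As in [6], $S$ is always non-empty. A constant $h_j$ is then non-negative and has no effect on $S$, $\tilde S$ or $d$. We discard such constraints, setting $D=0$ if none remain. So $d_j\ge1$, and $h_j(x)-u_j$ has degree $d_j$ in $(x,u)$.

## 3 Explicit copositive certificates

Both results for unbounded sets come from the following inequality, in which the exponents may be negative.

**Proposition 1.** *Let $p$ be strongly positive on $S$, and let $w(x)=1+\|x\|_1$. For all sufficiently large $\lambda>0$,*

$$p(x)+\lambda\sum_{j=1}^m w(x)^{k-2d_j}\,(h_j(x)-u_j)^2>0\qquad\text{for all }x\in C,\ u\in\mathbb R^m_+.\tag{3}$$

*Proof.* On the compact set $K=\{(x_0,x)\in\mathbb R_+\times C: x_0+\|x\|_1=1\}$, consider

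$$f=\bar p,\qquad g=\sum_{j=1}^m\min\{\bar h_j,0\}^2.$$

At a zero of $g$, either $x_0>0$ and $x/x_0\in S$, or $x_0=0$ and $x\in\tilde S\setminus\{0\}$. In both cases $f>0$. By Lemma 1, $f+\lambda g>0$ on $K$ for all large $\lambda$. Given $x\in C$, evaluate this at $(1,x)/w(x)\in K$ and multiply by $w(x)^k$:

$$p(x)+\lambda\sum_{j=1}^m w(x)^{k-2d_j}\min\{h_j(x),0\}^2>0.$$

Since $\min\{a,0\}^2\le(a-b)^2$ whenever $b\ge0$, inequality (3) follows. $\square$

Clearing denominators gives the main theorem.

**Theorem 1** ([6, Thm. 1]). *Let $S=\{x\in\mathbb R^n_+:h(x)\ge0\}$ be non-empty, and let $p$ be strongly positive on $S$. Then there is $F\in\mathcal P^+_{2d}(\mathbb R^{n+m}_+)$ with*

$$(1+e^\top x)^{2d-k}\,p(x)=F(x,h(x)).$$

*Proof.* With $\lambda$ as in Proposition 1, let

$$F(x,u)=(1+e^\top x)^{2d-k}p(x)+\lambda\sum_{j=1}^m(1+e^\top x)^{2d-2d_j}(h_j(x)-u_j)^2.\tag{4}$$

This is a polynomial of degree at most $2d$, and the sum vanishes at $u=h(x)$. On the orthant $1+e^\top x=w(x)$, so there $F$ is $w(x)^{2d-k}$ times the left side of (3), and is positive. $\square$

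For compact $S$, the multiplier can be omitted and $F$ can be chosen in the interior of the copositive cone, using one more variable.

**Theorem 2** ([6, Thm. 2]). *Let $S=\{x\in\mathbb R^n_+:h(x)\ge0\}$ be non-empty and compact, let $p>0$ on $S$, and let $N\in\mathbb R$. Then there is $F\in\operatorname{int}\mathcal P_{2d}(\mathbb R_+^{n+m+1})$ with*

$$p(x)=F\big(x,\;h(x),\;N-e^\top x-e^\top h(x)\big).$$

The statement in [6] is the case of one particular $N$, large enough that the last argument of $F$ is non-negative on $S$.

*Proof.* Since $S$ is bounded, there is a non-constant constraint, so $d\ge1$. The identity therefore holds, for every $\lambda$, with

$$F(x,u,v)=p(x)+\lambda\Big[\sum_{j=1}^m(h_j(x)-u_j)^2+(N-e^\top x-e^\top u-v)^{2d}\Big].$$

Homogenizing $F$ to degree $2d$ gives $f+\lambda g$, where $f=x_0^{2d-k}\bar p$ and

$$g=\sum_{j=1}^m x_0^{2d-2d_j}\big(\bar h_j-x_0^{d_j-1}u_j\big)^2+(Nx_0-e^\top x-e^\top u-v)^{2d}\ \ge 0.$$

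Let $K$ be the standard simplex in the variables $(x_0,x,u,v)$. At points of $K$ with $x_0=0$, the last term of $g$ equals $1$. So a zero of $g$ in $K$ has $x_0>0$ and $h(x/x_0)=u/x_0\ge0$. Then $x/x_0\in S$, and $f>0$ there.

By Lemma 1, $f+\lambda g>0$ on $K$ for some $\lambda$. As $K$ is compact, every form of degree $2d$ close to $f+\lambda g$ is positive on $K$, hence on the orthant minus the origin. Setting $x_0=1$ shows that every polynomial of degree at most $2d$ close to $F$ is copositive. $\square$

### 3.1 Sets not contained in $\mathbb R^n_+$

In [6], identity (2) is derived by applying Theorem 1 to $p(y-z)$ on $T=\{(y,z)\in\mathbb R^{2n}_+:h(y-z)\ge0\}$. This relies on [6, Lemma 3], according to which the substitution preserves strong positivity. However, every point $(y,y)$ with $0\ne y\ge0$ lies in $\tilde T$, and $\tilde p(y-y)=0$ if $k\ge1$. We avoid this problem by substituting directly into (3).

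**Theorem 3.** *Let $S=\{x\in\mathbb R^n:h(x)\ge0\}$ be non-empty, and let $p$ be strongly positive on $S$. For every integer $r\ge0$, identity (2) holds with a polynomial $F$ that is positive on $\mathbb R^{2n+m}_+$ and satisfies*

$$\deg F\le r+\max\{k,2D\}.$$

*Proof.* Take $\lambda$ from Proposition 1 with $C=\mathbb R^n$, write $t=1+e^\top y+e^\top z$, and let

$$F(y,z,u)=t^r\Big[p(y-z)+\lambda\sum_{j=1}^m t^{\max\{k-2d_j,\,0\}}\,(h_j(y-z)-u_j)^2\Big].$$

The identity and the degree bound can be read off. For $y,z\ge0$ we have $1\le w(y-z)\le t$, so $w(y-z)^{k-2d_j}\le t^{\max\{k-2d_j,0\}}$. Positivity now follows from (3). $\square$

Two choices of $r$ relate Theorem 3 to [6, Thm. 3].

* For $r=0$ there is no multiplier, and $\deg F\le\max\{k,2D\}\le2d$. So a copositive certificate of the degree announced in [6] always exists.
* For $r=2d-k$ the multiplier is that of [6]. The bound is $2d$ if $k\ge2D$, as asserted there, and it is $4D-k$ if $k<2D$.

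### 3.2 Examples

The multiplier and the degree bound of [6, Thm. 3] cannot always be had together.

**Example 1** (Failure of the bound $2d$ on $\mathbb R$). Let $n=m=1$, $h=1-x^2$ and $p=2+x$. Then $S=[-1,1]$ and $\tilde S=\{0\}$, so $p$ is strongly positive on $S$. Here $d=2$ and $2d-k=3$. Suppose that (2) holds with $r=3$ and $\deg F\le4$.

Use the affine coordinates $x=y-z$ and $t=1+y+z$, in which $y,z\ge0$ reads $t\ge1+|x|$. Write $F=\sum_{i=0}^4t^iH_i(x,u)$ with $\deg H_i\le4-i$. Comparing powers of $t$ in (2) shows that the constant $H_4$ is zero and that $H_3(x,1-x^2)=2+x$. As $H_3$ is affine, $H_3=2+x$. At $x=-3$ and $u=0$ we get $F=-t^3+O(t^2)$, which is negative for large $t$. So $F$ is not copositive, a contradiction.

The same coordinates show that the degree in Theorem 3 is needed in a whole range of cases.

**Proposition 2.** *Let $D\ge3$ and $1\le k<2D$. There are univariate polynomials $h$ of degree $D$ and $p$ of degree $k$, with $p$ strongly positive on $S=\{x\in\mathbb R:h(x)\ge0\}\neq\emptyset$, such that for every $r\ge0$, every copositive $F$ satisfying (2) has degree at least $r+2D$.*

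*Proof.* Let $h=x^3-(-x)^D$ and $p_\varepsilon=x+\varepsilon(1+x^k)$ for $\varepsilon>0$. Then $h>0$ on $(0,1)$, while $h$ and $\tilde h$ are negative for $x<0$. Hence $S,\tilde S\subseteq\mathbb R_+$, and $p_\varepsilon$ is strongly positive on $S$. Consider the closed cone $Q=\mathcal P_{2D-1}(\mathbb R\times\mathbb R_+)$ and the linear map $L(H)=H(x,h(x))$. We first show that

$$H\in Q\ \text{ and }\ L(H)=0\quad\Longrightarrow\quad H=0.\tag{5}$$

For such $H$ and $x\in(0,1)$, the point $u=h(x)>0$ minimizes $H(x,\cdot)$ over $\mathbb R_+$. So $(\partial_uH)(x,h(x))$ vanishes on $(0,1)$, and hence identically. Expanding $H$ in powers of $u-h(x)$ shows that $(u-h(x))^2$ divides $H$. This factor has degree $2D$, so $H=0$.

Now suppose that for each $\varepsilon>0$, identity (2) holds for $p_\varepsilon$ with some $r$ and some copositive $F$ of degree at most $r+2D-1$. In the coordinates of Example 1, write $F=\sum_{i=0}^s t^iH_i(x,u)$ with $H_s\ne0$. Comparing powers of $t$ gives $s\ge r$, $L(H_r)=p_\varepsilon$, and $L(H_i)=0$ for $i\ne r$. Thus $\deg H_s\le2D-1$, and letting $t\to\infty$ shows that $H_s\in Q$. By (5), $s=r$. Therefore $p_\varepsilon\in L(Q)$ for every $\varepsilon>0$.

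Fix norms on the spaces involved. By (5) and compactness of $\{H\in Q:\|H\|=1\}$, there is $c>0$ with $\|L(H)\|\ge c\|H\|$ on $Q$. So the preimages of $p_\varepsilon$ in $Q$ stay bounded as $\varepsilon\to0$, and a limit point $H\in Q$ satisfies $H(x,h(x))=x$. Since $h(x)=O(|x|^3)$ near $0$, we get $H(x,0)=x+O(|x|^3)$. This is negative for small $x<0$, contradicting $H\in Q$. Hence some $p_\varepsilon$ has the required property. $\square$

## 4 Concluding remarks

Strong positivity is ordinary positivity on a compact set once $x$ is homogenized, and the slack variables play no part in that step. This is why a weighted quadratic penalty is already a copositive certificate on unbounded sets. Only the scalar $\lambda$ in (4) is left undetermined. Like the existence theorems of [6], our argument gives no bound on the size of the coefficients; for compact sets, see [4]. We have not determined the least possible degree in (2) in general outside the range covered by Proposition 2.
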